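# Steered Sequential Projection of Many Streams: Square-Root Confidence and an Unavoidable Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's sequential Johnson–Lindenstrauss lemma preserves all prefix norms of $N$ bounded adaptive streams of length $T$ in dimension $O(\varepsilon^{-2}\log(NT/\delta))$. Its hypotheses allow each column of the projection to depend on the history. We determine how far this freedom can improve the bound, for small $\varepsilon$, $\delta\le 1/2$, and $N,T$ at least a fixed power of the dimension. If columns may depend on past inputs, the optimal dimension has order
$$\varepsilon^{-2}(\log N+\log\log T)+\varepsilon^{-1}\sqrt{\log(1/\delta)}.$$
The confidence term is the square root of the classical one, and it is attained within Li's hypotheses. If a column may also depend on the current input, the confidence term disappears but the iterated logarithm remains, even for deterministic columns of arbitrary norm. When all inputs are known in advance, dimension $O(\varepsilon^{-2}\log N)$ suffices regardless of the length.

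## 1 Introduction

Random projection compresses data by multiplying it with a short random matrix. By the Johnson–Lindenstrauss (JL) lemma, $O(\varepsilon^{-2}\log N)$ rows preserve $N$ squared norms within a factor $1\pm\varepsilon$ (Johnson and Lindenstrauss, 1984). The static limits of the method are well understood. The optimal dimension for point sets is known (Larsen and Nelson, 2017; Jain, 2026). In high ambient dimension, a data-independent matrix needs order $\varepsilon^{-2}\log(1/\delta)$ rows to fail with probability at most $\delta$ (Kane et al., 2011; Jayram and Woodruff, 2013).

### 1.1 Sequential random projection with steered columns

Li (2024) considers a bounded stream $x_0,\dots,x_T$ in which $x_t$ may depend on the earlier columns $z_0,\dots,z_{t-1}\in\mathbb R^M$. His theorem shows that $M=O(\varepsilon^{-2}\log(T/\delta))$ keeps $\|\sum_{s\le t}x_sz_s\|^2$ within a factor $1\pm\varepsilon$ of $\sum_{s\le t}x_s^2$ at all times. The columns need only have unit norm and be conditionally $O(M^{-1/2})$-sub-Gaussian. Their laws may therefore be *steered* by the history.

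For one stream, steering removes all error: take each column orthogonal to the current sum. In applications, however, the same columns serve many streams, such as the directions of a net (Li et al., 2025). We ask what steering can achieve when there are far more streams than dimensions.

**Sources of difficulty.**

- *Existing upper bounds do not exploit steering.* A union bound in Li's theorem gives $O(\varepsilon^{-2}\log(NT/\delta))$. Mixing over geometric scales is the standard way to replace $\log T$ by $\log\log T$ (Robbins and Siegmund, 1970; Howard et al., 2021). Janz et al. (2026) obtain this horizon dependence for Gaussian ensembles in a fixed direction. Hwang and Oh (2026) reduce ensemble sizes by periodically redrawing the accumulated perturbations, an operation outside the present model. All these bounds are linear in $\log(1/\delta)$.
- *Existing lower bounds do not survive steering.* The $\log(1/\delta)$ lower bounds assume a data-independent matrix. The law of the iterated logarithm needs random fluctuations, which a steered projection can suppress. Static lower bounds cannot give unbounded growth in $T$, by Theorem 4 below.

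**Contributions.**

1. **Feedback raises the failure bound to the power $M$.** We construct columns, within Li's hypotheses, for which the $M$-th power of a mixture supermartingale is again a supermartingale. For $M\ge C\varepsilon^{-2}\log(N\log T)$, the failure probability falls to $\exp(-c\varepsilon^2M^2)$. For small $\varepsilon$ and $N,T\ge12M$, this exponent has optimal order among rules that see only past inputs.
2. **The iterated logarithm is the cost of working online.** For small $\varepsilon$, an adaptive adversary defeats every column rule with $M\le c\min\{\varepsilon^{-2}\log(N\log T),N^{1/10},T\}$, even one that sees the current input. Streams of unbounded length thus require dimension polynomial in $N$. Dimension logarithmic in $N$ suffices at any length if the inputs are known beforehand.

## 2 Probabilistic formalism & statements

### 2.1 Probabilistic formalism

The symbols $c,C,C_0,\dots$ denote positive absolute constants.

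**Definition 1 (Streams and failure).** The inputs are $x_0=(1,\dots,1)$ and $x_1,\dots,x_T\in[-1,1]^N$. Given columns $z_0,\dots,z_T\in\mathbb R^M$, stream $i$ has sketch, energy and error
$$W_{t,i}=\sum_{s=0}^t x_{s,i}z_s,\qquad S_{t,i}=\sum_{s=0}^t x_{s,i}^2,\qquad Y_{t,i}=\|W_{t,i}\|^2-S_{t,i}.$$
The projection *fails* if $|Y_{t,i}|>\varepsilon S_{t,i}$ for some $t$ and $i$.

This is Li's setting with $N$ streams and the normalization $x_0^2=c_x=1$.

**Definition 2 (Information available to the columns).** An adversary chooses $x_t$ as a randomized function of $(x_s,z_s)_{s<t}$. The projection has an independent random seed. It is

- *oblivious* if $z_t$ is a function of the seed;
- a *feedback* projection if $z_t$ is a function of the seed and $x_0,\dots,x_{t-1}$;
- *online* if $z_t$ is a function of the seed and $x_0,\dots,x_t$.

In the *offline* model, all inputs are fixed first and the columns may depend on all of them. None of the models restricts the norms or distributions of the columns.

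A random vector $z$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle a,z\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. As in Li (2024), conditional statements about $z_t$ refer to $\mathcal F_{t-1}=\sigma(x_0,z_0,\dots,x_{t-1},z_{t-1},x_t)$.

**Example 1 (Few streams).** For unit columns, Li's recursion reads
$$Y_{t,i}-Y_{t-1,i}=2x_{t,i}\langle W_{t-1,i},z_t\rangle. \tag{1}$$
If $M>N$, a feedback projection can take $z_t$ orthogonal to every $W_{t-1,i}$. All errors then stay zero.

### 2.2 Limits of steered projection

**Theorem 1 (Upper bound with feedback).** Let $\varepsilon\in(0,1)$, $N,T,M\ge1$, and
$$\Delta=2N\lceil\log_2(T+1)\rceil\,e^{-\varepsilon^2M/19200}.$$
There is a feedback projection with unit-norm, conditionally $\sqrt{100/M}$-sub-Gaussian columns that fails with probability at most $\Delta^M$ against every adversary. If $\Delta<1$, there is also a deterministic online projection that never fails.

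**Theorem 2 (Lower bound on the failure probability).** Let $\varepsilon\le1/4000$, $N\ge12M$ and $T\ge4M$. There is a non-adaptive distribution of inputs on which every feedback projection fails with probability at least
$$\exp\big(-C\max\{\varepsilon^2M^2,\,M\}\big).$$

**Theorem 3 (Lower bound for every online projection).** Let $\varepsilon\le1/100$, $T\ge3$, and
$$M\le c\min\left\{\frac{\log N+\log\log T}{\varepsilon^2},\ N^{1/10},\ T\right\}.$$
There is a deterministic adversary against which every online projection fails with probability one.

**Theorem 4 (Offline projection).** Let $\varepsilon\in(0,1)$ and $M\ge C\varepsilon^{-2}\log(2N/\varepsilon)$. For every $T$ and every fixed input sequence, some choice of columns does not fail.

**Corollary 5 (Optimal dimensions).** Let $\varepsilon$ be at most a small absolute constant and let $\delta\in(0,1/2]$. In each row below, if $N,T\ge\max\{3,D^{10}\}$, the least dimension with failure probability at most $\delta$ is $\Theta(D)$.

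| Model | $D$ |
|---|---|
| Oblivious | $\varepsilon^{-2}(\log N+\log\log T+\log(1/\delta))$ |
| Feedback | $\varepsilon^{-2}(\log N+\log\log T)+\varepsilon^{-1}\sqrt{\log(1/\delta)}$ |
| Online | $\varepsilon^{-2}(\log N+\log\log T)$ |
| Offline | $\varepsilon^{-2}\log N$ |

**Remark 1.** By Example 1, the lower bounds need some condition on $N$. We have not optimized the exponent $10$. The last two rows differ in order only when $\log T$ is superpolynomial in $N$. For unbounded $T$ and fixed small $\varepsilon$ the gap is exponential: $\Omega(N^{1/10})$ online against $O(\log N)$ offline.

## 3 Technical ideas & details

By (1), a column protects a stream by being nearly orthogonal to its sketch. A column has $M$ degrees of freedom, so it can protect about $M$ endangered streams. A quick failure then needs about $M$ simultaneous large deviations, each of probability $e^{-c\varepsilon^2M}$. This explains Theorems 1 and 2.

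A patient adversary has another option. It can pause the streams whose errors have grown, recycle the others, and resume when it has collected too many to protect. This leads to Theorem 3.

### 3.1 Powers of a mixture supermartingale

Steering a random walk away from endangered constraints is familiar from discrepancy theory (Lovett and Meka, 2015). Here we need a single law that works for every possible next input.

**Lemma 1 (Steering lemma).** Let $w_1,\dots,w_J$ lie in the unit ball of $\mathbb R^M$ and let $p$ be a probability vector. There is a $\sqrt{100/M}$-sub-Gaussian random unit vector $z$ such that, for all $\beta\in\mathbb R^J$,
$$\mathbb E\Big[\Big(\sum_jp_j\exp\big(\beta_j\langle w_j,z\rangle-300\beta_j^2/M\big)\Big)^M\Big]\le1. \tag{2}$$

*Proof.* Put $\psi(\zeta)=e^{\zeta^2/4}$ and
$$V(g)=M\sum_jp_j\psi(\langle w_j,g\rangle),\qquad U(g)=\tfrac12\|g\|^2+V(g).$$
Let $g$ have density proportional to $e^{-U}$. This law is symmetric. Since $\nabla^2U\succeq I$, the Brascamp–Lieb inequality (Lemma 6) bounds the covariance of every linear exponential tilt by $I$. Hence $g$ is $1$-sub-Gaussian.

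*Normalization.* We have $V\ge M$, and the standard Gaussian mean of $V$ is at most $\sqrt2M$. By Jensen's inequality, the density of $g$ relative to the standard Gaussian is at most $e^{(\sqrt2-1)M}$. The Chernoff bound $\mathbb P(\chi_M^2\le aM)\le(ae^{1-a})^{M/2}$ with $a=1/25$ gives
$$\mathbb P(\|g\|\le\sqrt M/5)\le e^{0.415M-1.129M}\le\tfrac12.$$
Let $z$ be $g/\|g\|$ conditioned on $\|g\|>\sqrt M/5$. Lemma 5 gives
$$\mathbb E\phi(z)\le\mathbb E\phi(10g/\sqrt M)\qquad\text{for every convex }\phi. \tag{3}$$
In particular, $z$ is $\sqrt{100/M}$-sub-Gaussian.

*The moment bound.* Fix $\beta$ and set
$$b_j=10\beta_j/\sqrt M,\qquad h_j(\zeta)=e^{b_j\zeta-3b_j^2}-1,\qquad H(g)=M\sum_jp_jh_j(\langle w_j,g\rangle).$$
The inequalities $b\zeta\le b^2+\zeta^2/4$ and $2b\zeta\le4b^2+\zeta^2/4$ yield
$$\max\{h_j'',(h_j')^2\}\le b_j^2e^{-2b_j^2}\psi\le\psi/4.$$
Since $\psi''\ge\psi/2$, for $s\in[0,1]$ we have
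$$\nabla^2(U-sH)\succeq I+\frac M4\sum_jp_j\psi(\langle w_j,g\rangle)\,w_jw_j^\top.$$
Cauchy–Schwarz now gives, for every $v$,
$$\langle\nabla H,v\rangle^2\le\Big(4M\sum_jp_jb_j^2e^{-2b_j^2}\Big)\,v^\top\nabla^2(U-sH)\,v.$$

Let $\varphi(s)=\log\mathbb Ee^{sH(g)}$. Then $\varphi''(s)$ is the variance of $H$ under the density proportional to $e^{-U+sH}$. These densities have Gaussian tails and $H$ grows at most exponentially, so the differentiation is justified. Lemma 6 and the sub-Gaussianity of $g$ give, respectively,
$$\varphi''(s)\le4M\sum_jp_jb_j^2e^{-2b_j^2},\qquad \varphi'(0)\le M\sum_jp_j(e^{-5b_j^2/2}-1).$$
By Taylor's formula,
$$\varphi(1)\le M\sum_jp_j\big((1+2b_j^2)e^{-2b_j^2}-1\big)\le0.$$
The function $e^H$ is convex, so (3) implies $\mathbb E\exp H(\sqrt Mz/10)\le1$. If $R$ is the sum in (2), then $H(\sqrt Mz/10)=M(R-1)$. Finally, $R^M\le e^{M(R-1)}$. ∎

### 3.2 Proof of Theorem 1

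We use Li's recursion and first-failure argument with a discrete mixture over scales. Let $z_0$ be uniform on the unit sphere, so $Y_{0,i}=0$. Consider the $J=2N\lceil\log_2(T+1)\rceil$ triples $j=(i,r,\pm)$ with $1\le r\le\lceil\log_2(T+1)\rceil$. Define
$$\lambda_j=\pm\frac{\varepsilon M}{4800\cdot2^r},\qquad 
L_t^j=\exp\Big(\lambda_jY_{t,i}-\frac{1200\lambda_j^2}{M}\sum_{s=1}^tx_{s,i}^2\|W_{s-1,i}\|^2\Big),$$
and let $\bar L_t=J^{-1}\sum_jL_t^j$.

Draw $z_t$ from Lemma 1 with $p_j\propto L_{t-1}^j$ and $w_j=W_{t-1,i}/\|W_{t-1,i}\|$, taking $w_j=0$ if the sketch vanishes. This rule does not use $x_t$. By (1), the ratio $\bar L_t/\bar L_{t-1}$ is the sum in (2) with the $\mathcal F_{t-1}$-measurable coefficients $\beta_j=2\lambda_jx_{t,i}\|W_{t-1,i}\|$. Therefore $(\bar L_t^M)$ is a nonnegative supermartingale starting at $1$.

Suppose the first failure occurs at time $\tau$, in stream $i$. Choose $r$ with $2^{r-1}\le S_{\tau,i}\le2^r$. Since no failure occurred earlier,
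$$\sum_{s=1}^\tau x_{s,i}^2\|W_{s-1,i}\|^2\le2\sum_{s=1}^\tau x_{s,i}^2S_{s-1,i}\le S_{\tau,i}^2\le4^r.$$
For the sign matching $Y_{\tau,i}$,
$$\log L_\tau^j\ge\frac{\varepsilon^2M}{9600}-\frac{\varepsilon^2M}{19200}.$$
Thus failure implies $\bar L_\tau\ge1/\Delta$. By Ville's maximal inequality, this has probability at most $\Delta^M$.

An online projection knows $\beta$ when it picks $z_t$. By (2), it can choose a unit vector with $\bar L_t\le\bar L_{t-1}$, and then it never fails if $\Delta<1$. This last step is the method of conditional expectations, applied to the static JL lemma by Engebretsen et al. (2002). ∎

### 3.3 Proof of Theorem 2

Set $n=4M$, $K=2n$ and $\mu=\max\{1100\varepsilon,K^{-1/2}\}$, so $\mu^2\le1/8$. For $t\le n$, draw independent uniform unit vectors $u_t\in\mathbb R^K$ and uniform signs $\sigma_t$.

There are $K$ *main* streams. Main stream $i$ is *active* at time $t$ if $\sum_{s=1}^{t-1}x_{s,i}^2\le4$, and it then receives $u_{t,i}$. There are also $n$ *probe* streams, and the $t$-th probe receives $\sigma_t$ at time $t$. All other inputs after time $0$ are zero.

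In this proof, $x_t\in\mathbb R^K$ denotes the main inputs, and $W_t\in\mathbb R^{K\times M}$ has the main sketches as rows. Let $a_t$ be $W_{t-1}z_t$ with its inactive coordinates set to zero. Write $a_t=\|a_t\|e_t$ with $\|e_t\|=1$, using a fixed $e_t$ if $a_t=0$. Call round $t$ *lucky* if
$$\sigma_t\langle z_0,z_t\rangle\le0,\qquad 
\langle e_t,u_t\rangle\in[\mu,2\mu],\qquad 
\operatorname{dist}\big(u_t,\operatorname{span}(u_1,\dots,u_{t-1})\big)\ge\tfrac12.$$

**Claim 1.** All $n$ rounds are lucky with probability at least $e^{-224\mu^2M^2}$.

*Proof.* Condition on the seed and on $(u_s,\sigma_s)_{s<t}$. For a feedback projection, this fixes $z_t$ and $e_t$. The sign condition has probability at least $1/2$, independently of $u_t$.

The variable $\xi=\langle e_t,u_t\rangle$ has density proportional to $(1-\xi^2)^{(K-3)/2}$, and the normalizing integral is at most $\sqrt{2\pi/(K-3)}$. Hence
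$$\mathbb P(\mu\le\xi\le2\mu)\ge\mu\sqrt{\tfrac{K-3}{2\pi}}\,(1-4\mu^2)^{K/2}\ge0.3\,e^{-4\mu^2K}.$$
Given such a $\xi$, the component of $u_t$ in $e_t^\perp$ has uniform direction and squared length at least $1/2$. The orthogonal complement of $e_t,u_1,\dots,u_{t-1}$ has at least half the dimension of $e_t^\perp$. With probability at least $1/2$ it captures at least half of that squared length, which gives the distance condition.

Each round is therefore lucky with conditional probability at least $0.075e^{-4\mu^2K}\ge e^{-7\mu^2K}$. Multiply over the rounds and use $7Kn=224M^2$. ∎

**Claim 2.** If all rounds are lucky, the projection fails.

*Proof.* Suppose it does not. Then $\|z_0\|^2\le1+\varepsilon$ and $\|z_0+\sigma_tz_t\|^2\ge2(1-\varepsilon)$. The sign condition gives $\|z_t\|^2\ge1-3\varepsilon$.

The main streams gain total energy at most $n$, so at most $M$ of them are inactive at time $n$. Let $P$ project onto the vectors that vanish on these coordinates and are orthogonal to the columns of $W_n$. Then $I-P$ has rank at most $2M=n/2$. Also $Px_t=Pu_t$ and $PW_{t-1}z_t=Pa_t$ for all $t\le n$. Expanding $W_t=W_{t-1}+x_tz_t^\top$ gives
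$$0=\|PW_n\|_F^2\ge(1-3\varepsilon)\sum_t\|Pu_t\|^2-2\sum_t\|a_t\|. \tag{4}$$

The Gram matrix of $u_1,\dots,u_n$ has trace $n$ and determinant at least $4^{-n}$. Its largest $n/2$ eigenvalues have product at most $2^{n/2}$. The smallest $n/2$ thus have product at least $32^{-n/2}$, and hence sum at least $n/64$. Since $I-P$ has rank at most $n/2$, it follows that $\sum_t\|Pu_t\|^2\ge n/64$. Now (4) gives $2\sum_t\|a_t\|\ge n/128$.

Summing over the main streams,
$$\sum_iY_{n,i}=\sum_iY_{0,i}+\sum_t\Big((\|z_t\|^2-1)\|x_t\|^2+2\langle a_t,u_t\rangle\Big)\ge-5\varepsilon n+\frac{\mu n}{128}.$$
The left side is at most $\varepsilon(K+n)=3\varepsilon n$. Thus $\mu\le1024\varepsilon$, a contradiction. ∎

The two claims prove Theorem 2.

### 3.4 Proof of Theorem 3

The adversary repeatedly keeps the streams whose errors move in a chosen direction, in the spirit of Aldous and Vazirani (1994). It cannot copy a successful stream, because the projection may answer a replay with different columns. It therefore merges survivors from different runs. We control the merged populations as in the merge-and-reduce construction of $\varepsilon$-approximations (Chazelle and Matoušek, 1996).

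For a large absolute integer $k_0$, set
$$k=\max\{k_0,\lceil20000\varepsilon^2M\rceil\},\qquad b=\lceil4M/k\rceil,\qquad n=kb.$$
Then $4M\le n\le4M+k\le C_1M$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_k$ of size $b$. Suppose that no failure occurs during the strategy below. We will derive a contradiction.

**Large inputs.** Let $X\in\mathbb R^N$ satisfy $\|X\|_\infty^2\le\ell$ for an integer $\ell$. Submitting $X/\sqrt\ell$ for $\ell$ rounds changes sketches and energies exactly as one input $X$ with column $\ell^{-1/2}\sum z_t$ would. We call this a *step*, and call that vector its column.

**Particles.** A *particle* is a pair of streams, labelled $+$ and $-$. Let $\sigma_\pm^2$ be their energies when the particle is created. It goes through at most $k$ stages of $b$ steps each. In stage $j$ it is assigned signs $u_{I_j},v_{I_j}\in\{\pm1\}^b$, and its streams receive
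$$\sigma_\pm\xi_t^\pm,\qquad \xi_t^\pm=(u_t\pm v_t)/2,\qquad t\in I_j.$$
Streams not taking part in the current stage receive zeros. When a particle is discarded, its streams may be reused. Each use multiplies a stream's energy by at most $n+1$.

In every step of a particle, one of its streams receives an input of magnitude equal to its scale $\sigma$. That stream's sketch has norm at most $2\sigma\sqrt n$ before and after the step. Hence every column of a step has norm at most $4\sqrt n$. The adversary rounds these columns to a $1/n$-net $\mathcal N$ of that ball, with
$$|\mathcal N|\le(12n^{3/2})^M\le n^n.$$

Let $\Gamma$ be the Gram matrix of a particle's own $n$ rounded columns. Its *score* is
$$F=u^\top(\Gamma-I)v=(\xi^+)^\top(\Gamma-I)\xi^+-(\xi^-)^\top(\Gamma-I)\xi^-.$$
Note that $|F|\le16n^3$.

Let $A_j$ be the submatrix of $\Gamma-I$ with rows $I_j$ and columns $I_{\le j}=I_1\cup\dots\cup I_j$. It is known at the end of stage $j$. The particle is *accepted* in that stage if $v_{I_j}^\top A_ju_{I_{\le j}}>0$, or if this quantity is zero and the first entry of $v_{I_j}$ is $+1$. Otherwise it is discarded. For each $u$, exactly one of $\pm v_{I_j}$ is accepted.

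**Claim 3 (Fixed columns).** Fix any $n$ columns in $\mathbb R^M$. Draw the signs of each stage uniformly among the accepted choices. Then $\mathbb EF\ge\gamma:=k\sqrt b/12$.

*Proof.* Each $u_{I_j}$ is uniform and independent of all earlier signs. So the terms $u_sv_t$ with $s$ in a later block than $t$ have mean zero. It follows that
$$\mathbb EF=\sum_j\mathbb E\big|\tilde v^\top A_ju_{I_{\le j}}\big|,$$
where $\tilde v$ is an independent uniform sign vector. The $j$-th bilinear form has second moment $\|A_j\|_F^2$. Applying Khintchine's inequality twice bounds its fourth moment by $9\|A_j\|_F^4$. By Hölder's inequality, its first absolute moment is at least $\|A_j\|_F/3$.

We finish with a rank argument of the kind used by Alon (2003). Suppose $L$ blocks satisfy $\|A_j\|_F^2<b/4$. The principal submatrix $\Gamma'$ on these blocks has rank at most $M$, so
$$Lb-M\le\|\Gamma'-I\|_F^2\le Lb/2.$$
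Thus $L\le k/2$. Each of the other blocks contributes at least $\sqrt b/6$. ∎

Consider a particle $h$ accepted in its first $j$ stages, and possible future columns $Z\in\mathcal N^{n-jb}$. Let $F_j(h;Z)$ be its expected score if the remaining stages use $Z$ and uniformly drawn accepted signs. Put
$$G_j(h;Z)=F_j(h;Z)-\gamma+\frac{j\gamma}{2k},$$
so that $|G_j|\le17n^3$. A set $\mathcal P$ of such particles is a *good population of level $j$* if
$$\sum_{h\in\mathcal P}G_j(h;Z)\ge0\qquad\text{for every }Z\in\mathcal N^{n-jb}. \tag{5}$$
By Claim 3, any set of new particles is good at level $0$. A disjoint union of good populations of the same level is good, even if their past columns differ.

**Claim 4 (Selection).** Let $\mathcal P$ be a good population of level $j-1$ and size $p\ge m:=n^9$. Its particles can be assigned signs for a common stage $j$ with the following property. For every response in $\mathcal N^b$, the accepted particles form a good population of level $j$, of size between $p/3$ and $4p/7$.

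*Proof.* Assign independent uniform signs. Fix a response $Z'$ and future columns $Z$. Let $X_h$ be the new value of $G_j(h;Z)$ if $h$ is accepted, and zero otherwise. These variables are independent and bounded by $17n^3$ in absolute value. Moreover,
$$\mathbb EX_h=\tfrac12\Big(G_{j-1}(h;Z',Z)+\frac{\gamma}{2k}\Big).$$
By (5), $\mathbb E\sum_hX_h\ge p/48$. Hoeffding's inequality gives $\mathbb P(\sum_hX_h<0)\le e^{-c_1p/n^6}$.

The number accepted is binomial with parameters $p$ and $1/2$. It leaves the stated range with probability at most $2e^{-p/98}$. There are at most $n^{n^2}$ pairs $(Z',Z)$. Since $p\ge n^9$ and $n\ge k_0$, the union bound is less than one. ∎

**Two schedules.** The adversary can reach a nonempty good population of level $k$ in either of two ways.

- *Many streams.* Create $3^km$ particles and apply Claim 4 $k$ times. All scales equal $1$. This uses $2\cdot3^kn^9$ streams and $n$ rounds.
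- *Long horizon.* The procedure $\mathrm{Build}(0)$ creates $m$ particles from free streams. The procedure $\mathrm{Build}(j)$ calls $\mathrm{Build}(j-1)$ until it holds at least $3m$ particles, and then applies Claim 4 to their union.

By induction, $\mathrm{Build}(j)$ makes at most three calls, forms a union of size less than $7m$, and returns between $m$ and $4m$ particles. During $\mathrm{Build}(k)$, at most $7km$ particles exist at once, so $14n^{10}$ streams suffice. There are at most $3^k$ stages, and each stream is used at most $3^k$ times. We may therefore take $\ell=(n+1)^{3^k}$ in every step. The number of rounds is at most $b3^k\ell\le\exp(2n3^k)$.

Let $Q=\max\{N,\log T\}$. The hypothesis gives $\varepsilon^2M\le2c\log Q$ and $n\le C_1c\min\{N^{1/10},T\}$. For small enough $c$, we get $3^k\le3^{k_0+1}Q^{1/10}$, and then
$$n\le T,\qquad 14n^{10}\le N,\qquad 2\cdot3^kn^9\le Q.$$
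The first schedule fits if $Q=N$, and the second fits if $Q=\log T$.

**The contradiction.** By (5) at level $k$, some particle has $F\ge\gamma/2=\sqrt{kn}/24$. Let $\hat\Pi$ be the matrix of its rounded columns. Consider either of its streams, with scale $\sigma$, normalized inputs $\xi$ and final sketch $W$.

The sketch at creation had norm at most $\sqrt2\sigma$, and rounding contributes at most $\sigma$. Thus $\|W/\sigma-\hat\Pi\xi\|\le3$. Since no failure occurred,
$$\|W/\sigma\|\le2\sqrt n,\qquad \big|\|W/\sigma\|^2-1-\|\xi\|^2\big|\le\varepsilon(1+\|\xi\|^2).$$
Consequently $|\xi^\top(\Gamma-I)\xi|\le\varepsilon\|\xi\|^2+12\sqrt n+11$. As $\|\xi^+\|^2+\|\xi^-\|^2=n$, we obtain
$$\sqrt{kn}/24\le F\le\varepsilon n+46\sqrt n.$$
For $k_0\ge(48\cdot46)^2$, this forces
$$k\le2304\varepsilon^2n\le9216\varepsilon^2M+2304\varepsilon^2k\le0.7k,$$
which is impossible. ∎

### 3.5 Proof of Corollary 5

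Theorems 1 and 4 give the last three upper bounds. For the first, use independent uniform unit columns. These are $M^{-1/2}$-sub-Gaussian, so $\bar L_t$ in Section 3.2 is a supermartingale. The failure probability is then at most $\Delta$.

Theorem 3 gives the lower bound $c\varepsilon^{-2}(\log N+\log\log T)$ in the first three rows. In particular, $\varepsilon^2M\ge c$. For a feedback projection, either $12M>\min\{N,T\}\ge D$, or Theorem 2 gives $\log(1/\delta)\le C\varepsilon^2M^2$. This proves the second row.

For the remaining terms, let $v\in\mathbb R^T$ be a unit vector and let $\Pi=(z_1,\dots,z_T)$. If neither of the streams $(1,\pm v)$ fails, the parallelogram law gives $|\|\Pi v\|^2-1|\le3\varepsilon$. Two known results now apply.

- For small $\varepsilon$ and $\delta$, a random matrix that preserves each fixed squared norm in $\mathbb R^T$ within $1\pm\varepsilon$ with probability $1-\delta$ has $\Omega(\min\{T,\varepsilon^{-2}\log(1/\delta)\})$ rows (Kane et al., 2011; Jayram and Woodruff, 2013). This completes the first row.
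- If $\varepsilon>\log^{0.5001}n/\sqrt{\min\{n,T\}}$, some $n$ points in $\mathbb R^T$ require dimension $\Omega(\varepsilon^{-2}\log(\varepsilon^2n))$ for distortion $1+\varepsilon$ (Larsen and Nelson, 2017). Taking $n=\lfloor\sqrt N\rfloor$ and letting $v$ range over the normalized differences proves the last row. ∎

## 4 Conclusions

For small distortion, and with polynomially more streams and rounds than dimensions, steering affects the two terms of Li's bound differently. Feedback replaces the confidence term by its square root, and access to the current input removes it. The horizon term can be reduced to an iterated logarithm, and no online rule can reduce it further, although it vanishes offline.

The optimal online dimension for unbounded streams remains open: it lies between $cN^{1/10}$ and $N+1$. We have also not determined the best constant in the exponent $\varepsilon^2M^2$, or the computational cost of attaining it.

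## Appendix A. Proof of Theorem 4: Local conditioning

It suffices to obtain distortion $O(\varepsilon)$ for small $\varepsilon$. We start from a Gaussian matrix and condition away failures locally. The number of times a column is conditioned will not depend on $T$.

Let $G$ denote a matrix with independent $N(0,1/M)$ entries, and let $g$ be one of its columns. Set
$$\lambda=\varepsilon M,\qquad\rho(w)=\sqrt{1+\|w\|^2},\qquad f_s(w)=\mathbb Ee^{-\lambda\rho(w+\sqrt s\,g)}.$$

**Definition 3 (Regular matrix).** A random matrix $\Pi$ with the same law as $-\Pi$ is *$\alpha$-regular* if

1. $\mathbb E\phi(\Pi)\le\mathbb E\phi(e^\alpha G)$ for every convex $\phi$;
2. $\mathbb Ef_s(w+\Pi x)\le e^{\alpha\|x\|^2}f_{s+\|x\|^2}(w)$ for all $w,x$ and $s\ge0$.

The matrix $G$ is $0$-regular. Suppose successive blocks of columns are each $\alpha$-regular conditionally on the earlier blocks. Integrating them out in reverse order proves both properties for their concatenation. After multiplication by an independent uniform sign, the concatenation is therefore $\alpha$-regular.

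A *test* is a vector $x$ with $\|x\|\le1$, together with an interval containing its support. Write $x_{\le t}$ for its truncation after coordinate $t$. A matrix $\Pi$ *passes* the test if
$$\max_t\big|\|\Pi x_{\le t}\|^2-\|x_{\le t}\|^2\big|\le C_0\varepsilon.$$

**Lemma 2.** For a suitable $C_0$, if $\alpha\le\varepsilon$ and $M\ge1/\varepsilon$, an $\alpha$-regular matrix fails a given test with probability at most $q=10\varepsilon^{-2}e^{-\varepsilon^2M/2}$.

*Proof.* Let $\|y\|\le1$. The Gaussian Poincaré inequality shows that $\mathbb E\rho(Gy)$ is within $1/M$ of $\sqrt{1+\|y\|^2}$. Combining the two regularity properties with the Gaussian exponential moment bound for Lipschitz functions gives
$$\mathbb P\big(\rho(\Pi y)<\mathbb E\rho(Gy)-\varepsilon\big)\le e^{\alpha-\varepsilon^2M/2},$$
$$\mathbb P\big(\phi(\Pi)>\mathbb E\phi(e^\alpha G)+e^\alpha\varepsilon\big)\le e^{-\varepsilon^2M/2}.$$
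Here $\phi$ is any convex function that is $1$-Lipschitz in Frobenius norm.

Group the times by the value of $\lfloor\|x_{\le t}\|^2/\varepsilon^2\rfloor$. There are at most $2\varepsilon^{-2}$ groups. In each, let $y$ be the first prefix. Apply the first bound to $y$. Apply the second to $\rho(\Pi y)$ and to the maximum of $\|\Pi(x_{\le t}-y)\|$ over the group. By Doob's inequality, this maximum has mean at most $2\varepsilon$ under $G$.

Outside probability $q$, we get $\rho(\Pi x_{\le t})=\sqrt{1+\|x_{\le t}\|^2}+O(\varepsilon)$ for all $t$. Squaring finishes the proof. ∎

**Lemma 3.** Let $\Pi$ be $\alpha$-regular with $\alpha\le1$. Let $B$ be a symmetric set with $p=\mathbb P(\Pi\in B)\le1/2$. Conditioned on avoiding $B$, the matrix is $(\alpha+16M\sqrt p)$-regular.

*Proof.* The first property follows from Lemma 5, since $(1-p)^{-1}\le e^{2p}$.

For the second, note that $\|\nabla\rho\|\le1$ and $0\preceq\nabla^2\rho\preceq I$. Differentiating under the expectation and using the heat equation, we get
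$$\nabla^2\log f_s\succeq-\lambda I,\qquad \partial_s\log f_s\le\lambda^2/(2M).$$
Put $X=f_s(w+\Pi x)/\big(e^{\alpha\|x\|^2}f_{s+\|x\|^2}(w)\big)$. Then $\mathbb EX\le1$ and
$$-\log X\le-\langle\nabla\log f_s(w),\Pi x\rangle+\frac\lambda2\|\Pi x\|^2+\Big(\alpha+\frac{\lambda^2}{2M}\Big)\|x\|^2.$$
The linear term integrates to zero over $B$, by symmetry. The first regularity property gives $\mathbb E\|\Pi x\|^4\le3e^{4\alpha}\|x\|^4$. Cauchy–Schwarz and $\lambda\le M$ then yield
$$\mathbb E[-\mathbf 1_B\log X]\le8M\sqrt p\,\|x\|^2.$$
Using $X\ge1+\log X$ on $B$, we conclude that
$$\mathbb E[X\mid B^c]\le1+\frac{\mathbb E[-\mathbf 1_B\log X]}{1-p}\le e^{16M\sqrt p\|x\|^2}.\qquad∎$$

**Lemma 4.** Consider finitely many tests, with each time in at most $K$ of their intervals. If $M\ge C\varepsilon^{-2}\log(2K/\varepsilon)$, some matrix passes all of them.

*Proof.* Put $\theta=\sqrt{2Kq}$ and $\kappa=16M\sqrt{2\theta}$. The hypothesis ensures $K\kappa\le\varepsilon$ and $2\theta\le1/2$. We show by induction on $d\le K$ that, on any time interval, a family with overlap at most $d$ is passed almost surely by some $d\kappa$-regular matrix. For $d=0$, use $G$.

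*Cutting into cells.* Partition time from left to right. A cell starts at the first unassigned time $t$. It ends at the furthest right endpoint of a test interval containing $t$, and we call one such test its *defining test*. If no test interval contains $t$, the cell is $\{t\}$. Every test interval meets at most two consecutive cells.

Call a test *inner* if it lies in one cell and is not that cell's defining test. A defining test covers its cell, so inner tests have overlap at most $d-1$. Induction gives, for each cell $l$, a $(d-1)\kappa$-regular law $\mu_l$ that passes its inner tests.

Assign every other test to the cell in which it ends. It contains the first time of that cell, so each cell receives at most $K$ tests.

*Joining the cells.* Let $B_l$ be the set of pairs $(\Pi_{l-1},\Pi_l)$ such that one of $(\Pi_{l-1},\pm\Pi_l)$ fails a test assigned to cell $l$. Here $\Pi_0$ is empty. This set is invariant under a sign change of either matrix. By Lemma 2, its product measure is at most $2Kq=\theta^2$.

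Call $\Pi_l$ *risky* if $\mu_{l+1}\{\Pi':(\Pi_l,\Pi')\in B_{l+1}\}>\theta$. In the last cell, no matrix is risky. Risky matrices form a symmetric set, which has $\mu_l$-measure at most $\theta$ by Markov's inequality.

Draw the $\Pi_l$ in order, each from $\mu_l$ conditioned on avoiding $B_l$ and on not being risky. Since the preceding matrix is not risky, this removes a symmetric set of measure at most $2\theta$. By Lemma 3, each block is conditionally $d\kappa$-regular. Their concatenation, multiplied by a uniform sign, is $d\kappa$-regular and passes every test. ∎

*Proof of Theorem 4.* For each stream $i$ and integer $r\ge0$, consider the interval
$$I_{i,r}=\{t:\varepsilon^22^r<S_{t,i}\le2^r\}.$$
If it is nonempty, restrict stream $i$ to it and divide by $2^{r/2}$ to obtain a test. Each time lies in at most $N(1+2\log_2(1/\varepsilon))$ of these intervals. By Lemma 4, some matrix passes all the tests.

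We prove $|Y_{t,i}|\le C_2\varepsilon S_{t,i}$ by induction on $t$, where $\varepsilon$ is small enough that $C_2\varepsilon\le1$. Choose $r$ with $2^{r-1}<S_{t,i}\le2^r$, so $t\in I_{i,r}$. Let $W'$ and $S'$ be the sketch and energy just before this interval, both zero if it starts at time $0$. Then $S'\le\varepsilon^22^r$, and induction gives $\|W'\|^2\le2\varepsilon^22^r$. The test gives
$$\big|\|W_{t,i}-W'\|^2-(S_{t,i}-S')\big|\le C_0\varepsilon2^r.$$
Expanding $\|W_{t,i}\|^2$ yields $|Y_{t,i}|\le C_2\varepsilon S_{t,i}$, with $C_2$ depending only on $C_0$. ∎

## Appendix B. Additional lemmas

The first lemma is a variant of the contraction principle.

**Lemma 5.** Let $X$ be a symmetric integrable random vector, and let $A$ be a symmetric set with $\mathbb P(X\in A)\ge\pi>0$. Let $r:A\to[0,1]$ be even. For every convex $\phi$,
$$\mathbb E[\phi(r(X)X)\mid X\in A]\le\mathbb E\phi(X/\pi).$$

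*Proof.* By symmetry, we may replace $\phi$ by $\tilde\phi(x)=\frac12(\phi(x)+\phi(-x))-\phi(0)$. This function is convex, nonnegative and zero at the origin. Hence $\tilde\phi(ax)\le a\tilde\phi(x)$ for $a\in[0,1]$, and
$$\mathbb E[\tilde\phi(r(X)X)\mid X\in A]\le\mathbb E\tilde\phi(X)/\pi\le\mathbb E\tilde\phi(X/\pi).\qquad∎$$

**Lemma 6 (Brascamp and Lieb, 1976, Theorem 4.1).** Let $g$ have density proportional to $e^{-U}$ on $\mathbb R^M$, where $U$ is twice continuously differentiable and $\nabla^2U\succ0$. For every continuously differentiable $H$ with finite variance,
$$\operatorname{Var}H(g)\le\mathbb E\big[\nabla H(g)^\top(\nabla^2U(g))^{-1}\nabla H(g)\big].$$
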